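# Non-Asymptotic Analysis of the Implicit Bias of Two Time-scale TDC with Over-parameterized Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference learning with gradient correction (TDC) descends the projected Bellman error with the help of a fast auxiliary vector. Its non-asymptotic analysis for smooth function classes (Wang, Zou and Zhou, 2021) bounds the tracking error of this vector and excludes over-parameterized models. We ask what the tracking error does when the solutions form a manifold. We show that it carries the iterates along the manifold on the time-scale $1/(\alpha\beta)$, where $\alpha$ and $\beta$ are the slow and fast step-sizes. We identify the limiting flow and prove an error bound $\mathcal O(\alpha/\beta+\sqrt\beta)$ for off-policy Markovian samples. The flow is gradient *ascent* on sharpness, plus an explicit term that vanishes for commuting parameterizations and for realizable problems with constant noise variance. Changing one time index in the algorithm turns the ascent into descent. On diagonal linear networks, the flow of TDC sends the linear coefficients to infinity from almost every initialization, while the modified flow approaches a solution of minimum weighted $\ell_1$ norm.

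## 1 Introduction

Policy evaluation is the task of learning the value function of a policy from sampled transitions. Temporal-difference (TD) learning is the standard method, but it can diverge with off-policy data or non-linear function approximation (Baird, 1995; Tsitsiklis and Van Roy, 1997). The TDC algorithm (Sutton et al., 2009; Bhatnagar et al., 2009) avoids this by following the gradient of the mean-square projected Bellman error (MSPBE). It estimates the gradient with an auxiliary vector $\omega$, which is updated faster than the parameter $\theta$.

Wang, Zou and Zhou (2021) proved that off-policy non-linear TDC approaches stationarity at the rate $\mathcal O(\log T/\sqrt T)$. They assume that the Gram matrix of the parameter gradients is non-singular. This fails for over-parameterized models, including those in their Garnet experiments, which fit 23 parameters to three or five states. For such models the minimizers typically form a manifold, and stationarity says nothing about where on it the algorithm goes. *Which solution does TDC select, and does it stay there?*

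In this paper, we show that in general it does not stay. The update of $\theta$ is quadratic in $\omega$, so the fluctuations of $\omega$ exert a systematic force. At the step-sizes $\alpha,\beta\asymp1/\sqrt T$ recommended by Wang et al., this force moves the parameters by an amount of order one within the $T$ steps of the run. The direction depends on a detail that the mean dynamics cannot see, namely whether the Hessian in the gradient correction multiplies $\omega_t$ or $\omega_{t+1}$.

### 1.1 Challenges and Contributions

**A limiting flow for two time-scale updates.** The tracking error relaxes in $1/\beta$ steps, the MSPBE in $1/\alpha$ steps, and the drift appears after $1/(\alpha\beta)$ steps. Theorem 1 covers all three phases, with constants that are uniform as $\alpha/\beta\to0$. The samples are Markovian and off-policy, and the value function need not belong to the function class.

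**An undamped auxiliary component.** When the Gram matrix is singular, the component of $\omega$ in its kernel has no restoring force. It enters the update of $\theta$ through a term that is much larger than the drift at each step. We show that this term nearly telescopes, and that the component stays bounded with high probability without a projection.

**The sign of the drift.** Up to a term that does not depend on the time index, TDC increases sharpness and the modified algorithm decreases it. We derive consequences for networks with a rescaling symmetry (Theorem 2) and solve the flow for diagonal linear networks (Theorem 3).

### 1.2 Related Work

**Gradient TD methods.** Besides Wang et al. (2021), finite-time results cover mini-batch non-linear TDC (Xu and Liang, 2021) and wide networks near initialization (Wai et al., 2020). Na and Lee (2026) treat singular problems with linear features. These works do not describe a noise-driven motion among solutions. Kumar et al. (2022) study the implicit regularization of plain TD, which has no auxiliary vector.

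**Non-linear two time-scale stochastic approximation.** It is known that the variance of the fast iterate biases the slow one through non-linear terms (Han et al., 2024; Sarkar and Aggarwal, 2026; Lamouri et al., 2026). Madhusudanarao and Singh (2026) expand the stationary bias uniformly in the step-size ratio, using Poisson and Lyapunov equations as we do. These results concern an isolated stable equilibrium, where the displacement vanishes with the step-sizes. Here it accumulates to order one.

**Implicit bias of noise and discretization.** Stochastic gradient descent (SGD) with label noise reduces sharpness (Blanc et al., 2020; Damian et al., 2021). The closest work is Li, Wang and Arora (2022a), who build on Katzenberger (1991) to obtain the limiting flow of SGD. We borrow their use of the limit map of the gradient flow. Their theorem has one step-size and i.i.d. noise, and gives no rate.

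In two-player games, Rosca et al. (2021) found by backward error analysis that simultaneous updates increase the opponent's gradient norm, and that alternation can reverse this; see also Rosca and Deisenroth (2023). Those short-time expansions anticipate our change of sign. They do not control $1/(\alpha\beta)$ noisy steps.

## 2 Preliminaries

### 2.1 Markov Decision Process

Let $(\mathcal S,\mathcal A,\mathsf P,r,\gamma)$ be a Markov decision process with bounded rewards and $\gamma\in[0,1)$. The value function $V^\pi$ of the target policy $\pi$ is the fixed point of $T^\pi V(s)=\mathbb E_\pi[r(s,a,s')+\gamma V(s')\mid s]$.

We observe one trajectory $O_t=(s_t,a_t,r_t,s_{t+1})$ of a behavior policy $\pi_b$. Let $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, and let $\mathcal F_t$ be the history up to $s_t$. We write $\mu$ for the stationary distribution under $\pi_b$, and $\mathbb E_\mu$ for expectation along a stationary trajectory.

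### 2.2 Function Approximation

Let $\Theta\subseteq\mathbb R^N$ be open. We consider
$$V_\theta(s)=x(s)^\top\psi(\theta),\tag{1}$$
where $\psi:\Theta\to\mathbb R^n$ is $C^\infty$, and $x:\mathcal S\to\mathbb R^n$ is bounded with $\mathbb E_\mu[xx^\top]=I$. If $\mathcal S$ is finite and $\mu$ has full support, every smooth model has this form, with scaled indicators as features. On a general state space, (1) covers smooth reparameterizations of linear models.

Write $x_t=x(s_t)$ and $\phi_\theta(s)=\nabla V_\theta(s)$. Let $D(\theta)\in\mathbb R^{n\times N}$ be the Jacobian of $\psi$, and let $\Theta_0$ be the set where it has rank $n$. On $\Theta_0$ put
$$K=DD^\top,\qquad Q=I-D^\top K^{-1}D,$$
so that $Q$ projects onto $\ker D$. The Gram matrix $A_\theta=\mathbb E_\mu[\phi_\theta\phi_\theta^\top]=D^\top D$ is singular whenever $N>n$.

## 3 TDC with Over-parameterized Function Approximation

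The MSPBE is $J(\theta)=\|\Pi_\theta(T^\pi V_\theta-V_\theta)\|_\mu^2$, where $\Pi_\theta$ projects onto the tangent plane $\{\phi_\theta^\top\omega:\omega\in\mathbb R^N\}$. We study the following family of algorithms.

> **Algorithm 1: Non-linear off-policy TDC with index $\eta\in[0,1]$**
>
> **Input:** $T,\alpha,\beta,\eta,\theta_0,\omega_0$. For $t=0,\dots,T-1$:
>
> 1. $\delta_t=r_t+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)$
> 2. $e_t=\rho_t\delta_t-\phi_{\theta_t}(s_t)^\top\omega_t$
> 3. $\omega_{t+1}=\omega_t+\beta e_t\phi_{\theta_t}(s_t)$
> 4. $h_t=e_t\nabla^2V_{\theta_t}(s_t)\big((1-\eta)\omega_t+\eta\omega_{t+1}\big)$
> 5. $\theta_{t+1}=\theta_t+\alpha\big(\rho_t\delta_t\phi_{\theta_t}(s_t)-\gamma\rho_t\phi_{\theta_t}(s_{t+1})\phi_{\theta_t}(s_t)^\top\omega_t-h_t\big)$

The case $\eta=0$ is the update of Wang et al. (2021) without their projection of $\omega_t$. Every $\eta$ costs one Hessian-vector product per step.

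### 3.1 Non-asymptotic Error Bounds

**Assumption 1 (Solvability).** The matrix $B=\mathbb E_\mu[\rho_0x_0(x_0-\gamma x_1)^\top]$ is invertible.

This holds on-policy. It also holds off-policy for indicator features, where $B$ is similar to $I-\gamma\mathsf P^\pi$.

**Assumption 2 (Bounded importance sampling ratio).** $\pi(a|s)\le\rho_{\max}\pi_b(a|s)$ for all $s,a$.

**Assumption 3 (Geometric uniform ergodicity).** Under $\pi_b$, $\sup_s d_{TV}(\mathbb P(s_t\in\cdot\mid s_0=s),\mu)\le C_{\rm mix}\lambda^t$ for some $C_{\rm mix}>0$ and $\lambda\in(0,1)$.

Let $w^*=B^{-1}\mathbb E_\mu[\rho_0r_0x_0]$ and $y=\psi(\theta)-w^*$. On $\Theta_0$ the tangent plane is the span of the features, so $J=\|By\|^2$. The solutions in $\Theta_0$ form the manifold
$$\Gamma=\{\theta\in\Theta_0:y=0\},\qquad\dim\Gamma=N-n.$$
Let $\mathcal U$ be the set of points from which the flow $\dot\theta=-\frac12\nabla J$ stays in $\Theta_0$ and converges to a point of $\Gamma$. Call this limit $\Phi(\theta)$.

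The TD error at a solution is $\xi_t=\rho_t(r_t+\gamma x_{t+1}^\top w^*-x_t^\top w^*)$. The vector $g_t=\xi_tx_t$ has stationary mean zero. Define
$$\Lambda=\mathbb E_\mu[g_0g_0^\top],\qquad\Lambda_1=\sum_{k\ge1}\mathbb E_\mu[g_kg_0^\top],\qquad R(\theta)=\mathbb E_\mu\big[\xi_0^2\|\phi_\theta(s_0)\|^2\big]=\operatorname{tr}(\Lambda K).$$
We call $R$ the *sharpness*. On $\Gamma$ it is the variance of the TD update.

Let $\Sigma(\theta)$ solve $K\Sigma+\Sigma K=\Lambda+\Lambda_1+\Lambda_1^\top$. Then $\Omega=K\Sigma-\Lambda_1-\frac12\Lambda$ is antisymmetric. The drift is the following vector field, which is tangent to $\Gamma$:
$$F_\eta=\frac{1-2\eta}{4}\,Q\nabla R+Q\sum_{i,j}\Omega_{ij}\nabla^2\psi_i\nabla\psi_j.\tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\eta\in[0,1]$, $\theta_0\in\mathcal U$ and $\omega_0\in\mathbb R^N$. Suppose that the solution of*
$$\dot\vartheta=F_\eta(\vartheta),\qquad\vartheta(0)=\Phi(\theta_0)\tag{3}$$
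*exists in $\Gamma$ on $[0,L]$. There are $C,c>0$, independent of $\alpha,\beta,T$, with the following property. If*
$$\epsilon:=\frac\alpha\beta+\sqrt\beta\le c,\qquad\alpha\ge e^{-c/\beta},\qquad\alpha\beta T\le L,$$
*then there is an event $\mathcal E$ of probability at least $1-C\epsilon$ on which $\theta_t\in\mathcal U$, $\|\omega_t\|\le C$ and $\|\theta_t-\Phi(\theta_t)\|^2\le CJ(\theta_t)$ for all $t\le T$. Moreover:*

*(1) the MSPBE satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1T\sum_{t<T}J(\theta_t)\Big]\le\frac C{\alpha T},\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{t\le T}\big(J(\theta_t)-e^{-c\alpha t}J(\theta_0)\big)\Big]\le C\epsilon;$$

*(2) the selected solution follows the flow (3):*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{t\le T}\|\Phi(\theta_t)-\vartheta(\alpha\beta t)\|\Big]\le C\epsilon.$$

Polynomial step-sizes give an immediate corollary.

**Corollary 1.** *Let $\alpha=LT^{-a}$ and $\beta=T^{-b}$ with $0<b<a<1$, and let $T\to\infty$. If $a+b>1$, then $\theta_T\to\Phi(\theta_0)$ in probability. If $a+b=1$, then $\theta_T\to\vartheta(L)$ in probability, and the choice $a=3/5$ gives $\epsilon=\mathcal O(T^{-1/5})$.*

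**Remark 1.** Wang et al. (2021) take both step-sizes of order $1/\sqrt T$, with a small fixed ratio $\kappa$. For $\alpha=\sqrt{\kappa L/T}$ and $\beta=\sqrt{L/(\kappa T)}$, the average MSPBE in part (1) is $\mathcal O(1/\sqrt{\kappa T})$ for every $\eta$. During the same run, the selected solution travels from $\vartheta(0)$ to $\vartheta(L)$, up to an error $\mathcal O(\kappa+(\kappa T)^{-1/4})$. Projecting $\omega_t$ onto a ball of radius at least $C$ changes nothing on $\mathcal E$.

### 3.2 Direction of the Drift

The second term of (2) does not depend on $\eta$. It is a combination of Lie brackets of the fields $\nabla\psi_i$, like the corrections in Wong–Zakai limits (Sussmann, 1991).

**Proposition 1.** *The second term of (2) vanishes in each of the following cases.*

*(1) $V^\pi$ is in the span of the features, and $\mathbb E[\xi_t^2\mid s_t]=\sigma^2$ is constant. Then $R=\sigma^2\operatorname{tr}A_\theta$.*

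*(2) The parameterization is commuting in the sense of Li et al. (2022b), that is, $\nabla^2\psi_i\nabla\psi_j=\nabla^2\psi_j\nabla\psi_i$ for all $i,j$.*

**Remark 2.** In case (1), $F_1=-\frac{\sigma^2}4Q\nabla\operatorname{tr}A_\theta$ is exactly the limiting flow of label-noise SGD (Li et al., 2022a), and $F_0=-F_1$. So TDC runs that flow backwards. This holds for every discount factor, off-policy, and without reversibility of the chain. The midpoint $\eta=\frac12$ has no drift at this order.

Many networks have a *rescaling symmetry*: for some symmetric matrix $S$, the set $\Theta$ and the map $\psi$ are invariant under $\theta\mapsto e^{\ell S}\theta$ for all $\ell\in\mathbb R$. Examples are gated linear units, query-key products and consecutive linear layers. For weights that feed a scale-invariant normalization, $S$ is the projection onto those weights. Let $\Gamma_S$ be the set of $\theta\in\Gamma$ with $\mathbb E_\mu[\xi_0^2\|S\phi_\theta(s_0)\|^2]>0$, that is, the solutions at which the rescaled weights receive noise.

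**Theorem 2.** *Suppose that there is a rescaling symmetry $S$ and that $\eta<\frac12$.*

*(1) If $S\succeq0$, then $\vartheta^\top S\vartheta$ strictly decreases on $\Gamma_S$, and no solution of (3) remains in a compact subset of $\Gamma_S$.*

*(2) If $\psi$ is real analytic and the second term of (2) vanishes, then for almost every $\theta_0\in\mathcal U$ the solution of (3) does not remain in any compact subset of $\Gamma_S$.*

The drift also changes predictions at states that the data do not cover. Consider the diagonal linear network
$$V_\theta(s)=k(s)^\top w,\qquad w_j=(\theta_j^+)^2-(\theta_j^-)^2,\qquad\Theta=(0,\infty)^{2d}.$$
Suppose that on $\mathcal S$ we have $k(s)=X^\top x(s)$, where $X\in\mathbb R^{n\times d}$ has rank $n<d$. Then $\psi(\theta)=Xw$. Assume that $v_j=\mathbb E_\mu[\xi_0^2k_j(s_0)^2]>0$ for all $j$, and let $w(\ell)$ be the coefficient vector of $\vartheta(\ell)$.

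**Theorem 3.** *For this network $\mathcal U=\Theta$, and (3) has a solution for all $\ell\ge0$. Thus Theorem 1 applies to every initialization and every $L$.*

*(1) If $\eta<\frac12$, then for almost every $\theta_0$ there is $c>0$ with $\|w(\ell)\|\ge c\exp\big(4(1-2\eta)\ell\min_jv_j\big)$.*

*(2) If $\eta=\frac12$, then $w(\ell)$ is constant.*

*(3) If $\eta>\frac12$, then for every $\theta_0$ the distance from $w(\ell)$ to $\arg\min\{\sum_jv_j|w_j|:Xw=w^*\}$ tends to zero.*

**Remark 3.** Suppose that the model is also evaluated at states outside $\mathcal S$ whose features span $\mathbb R^d$. Along the flow of TDC these predictions become unbounded, although the MSPBE stays zero. For $\eta=1$ they converge to the true values whenever the true coefficient vector is the unique minimizer in part (3).

## 4 Proof Sketch

We outline the proof of Theorem 1, which is given in full in Appendix B.

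**Step 1.** We decompose the auxiliary vector as
$$\omega=\bar\omega+D^\top z,\qquad z=K^{-1}(D\omega+By),\qquad\bar\omega=u-D^\top K^{-1}By,\qquad u=Q\omega.\tag{4}$$
Here $D^\top z$ is the tracking error and $u$ is the undamped component. With $p_t=e_tx_t$ and $H[p]=\sum_ip_i\nabla^2\psi_i$, the gradient correction is
$$h_t=H[p_t]\bar\omega_t+H[p_t]D^\top(z_t+\eta\beta p_t).\tag{5}$$

**Step 2.** Up to controlled remainders, $\beta p_t$ is a linear combination of the increments of $y$ and $z$, with slowly varying coefficients. Summation by parts shows that the first term of (5) moves $\theta$ by only $\mathcal O(\alpha/\beta)$ in total.

**Step 3.** The second term of (5) is determined by the time averages of $p_tz_t^\top$ and $p_tp_t^\top$. The increments of $zz^\top$ telescope, and they are close to $\beta(pz^\top+zp^\top)+\beta^2pp^\top$. The symmetric part of $pz^\top$ therefore averages to $-\beta\Lambda/2$. Adding $\eta\beta\Lambda$ produces the factor $1-2\eta$.

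**Step 4.** We apply the resulting chain rule to $J$ and $\Phi$, and show that the iterates are unlikely to leave the region where the estimates hold.

## 5 Conclusion

In over-parameterized models, the tracking error of TDC determines which solution the algorithm returns. We computed the resulting drift with a finite-time error bound, and showed that one time index controls the sign of its gradient part.

**Limitations:** The constants depend on the problem and on $L$, and we do not know whether the order of $\epsilon$ is optimal. Theorem 1 follows the algorithm only over compact pieces of the flow. Theorems 2 and 3 therefore do not prove divergence at a fixed pair of step-sizes. When the second term of (2) is present, the sharpness need not be monotone.

# Appendix

We write $\Delta c_t=c_{t+1}-c_t$ and $\kappa=\alpha/\beta$, and $\partial$ denotes a derivative. Appendix A collects two standard tools, Appendix B proves Theorem 1, and Appendix C proves the results of Section 3.2.

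## A Useful Lemmas

### A.1 Smoothness of the Limit Map

The first lemma is known (Falconer, 1983; Li et al., 2022a). We include a short proof.

**Lemma 1.** *The set $\mathcal U$ is open, and $\Phi:\mathcal U\to\Gamma$ is a $C^\infty$ submersion. Moreover $\partial\Phi\,\nabla J=0$ on $\mathcal U$, and $\partial\Phi=Q$ on $\Gamma$.*

*Proof.* Near a point of $\Gamma$, choose coordinates $(v,\tilde y)$ with $\tilde y=By$. The gradient flow reads $\dot v=E\tilde y$, $\dot{\tilde y}=-BKB^\top\tilde y$, where $E$ is smooth and $BKB^\top\succeq cI$. Solutions that start close enough stay in the chart and satisfy $\tilde y(\ell)=O(e^{-c\ell})$.

Let $(v_k,y_k)$ be a derivative of order $k$ of the solution with respect to its initial point. Suppose that $v_j=O(1)$ and $y_j=O(e^{-c\ell/2})$ for all lower orders $j$. Differentiating the equations gives
$$\|\dot v_k\|\le C\|y_k\|+\varrho,\qquad\tfrac{d}{d\ell}\|y_k\|\le-c\|y_k\|+\varrho,\qquad\varrho=Ce^{-c\ell/2}(1+\|v_k\|+\|y_k\|).$$
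By Gronwall's inequality, $\|v_k\|+(C/c)\|y_k\|$ is bounded. Hence $y_k$ and $\dot v_k$ are $O(e^{-c\ell/2})$. By induction all derivatives converge uniformly, so $\Phi$ is smooth near $\Gamma$. Composing with the finite-time flow shows that $\mathcal U$ is open and that $\Phi$ is smooth on it.

Since $\Phi$ is constant along the flow, $\partial\Phi\nabla J=0$. Differentiating on $\Gamma$ gives $\partial\Phi\,D^\top B^\top BD=0$, so $\partial\Phi\,D^\top=0$. As $\Phi$ is the identity on $\Gamma$, we get $\partial\Phi=Q$ there. Thus $\Phi$ is a submersion near $\Gamma$, and on all of $\mathcal U$ by composition with the flow. ∎

Since $y$ is a submersion with zero set $\Gamma$, every smooth function on $\mathcal U$ that vanishes on $\Gamma$ is $O(\|y\|)$ on compact sets.

### A.2 Markovian Noise

We use the Poisson equation method (Benveniste et al., 1990).

**Lemma 2.** *Let $\chi$ be bounded with $\mathbb E_\mu\chi(O_0)=0$, and let $\hat\chi(s)=\sum_{k\ge0}\mathbb E[\chi(O_k)\mid s_0=s]$. Then $\hat\chi$ is bounded. There are bounded $m_t$ with $\mathbb E[m_t\mid\mathcal F_t]=0$ such that, for every sequence $c_t$,*
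$$c_t\chi(O_t)=c_tm_t-\Delta\big(c_t\hat\chi(s_t)\big)+(\Delta c_t)\hat\chi(s_{t+1}).\tag{6}$$

*Proof.* The series converges uniformly by Assumption 3. Take $m_t=\chi(O_t)+\hat\chi(s_{t+1})-\hat\chi(s_t)$, which has conditional mean zero by the Markov property. Expanding the right side gives (6). ∎

## B Non-asymptotic Analysis under the Markovian Setting

### B.1 Localization

Let $\bar\theta(\ell)$ solve $\dot\theta=-\frac12\nabla J$ from $\theta_0$. The set $\mathcal C_0=\bar\theta([0,\infty))\cup\vartheta([0,L])$ is compact. Choose $r_\theta>0$ so that the closed $2r_\theta$-neighborhood $\mathcal C$ of $\mathcal C_0$ lies in $\mathcal U$. With $z$ and $u$ as in (4), let
$$\tau=\min\big\{t:\operatorname{dist}(\theta_t,\mathcal C_0)>r_\theta\ \text{ or }\ \|z_t\|>\|z_0\|+3\ \text{ or }\ \|u_t\|>r_u\big\}.$$
The radius $r_u>\|u_0\|$ is fixed in Section B.3. Put $\bar\tau=\min(\tau,T)$ and $\mathcal E=\{\tau>T\}$.

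No constant depends on $\alpha,\beta$ or $T$. Constants written $C_0,c_0$ do not depend on $r_u$ either, while the others may. We take $\epsilon$ sufficiently small throughout, so in particular $\alpha\le\beta$.

All one-step relations below are for $t<\bar\tau$, and functions are evaluated at time $t$ unless stated otherwise. For such $t$ we have $\Delta\theta=O(\alpha)$ and $\Delta\omega=O(\beta)$, and the segment from $\theta_t$ to $\theta_{t+1}$ lies in $\mathcal C$. A *smooth* coefficient may depend on $\kappa$, provided its derivatives are bounded on the localized region uniformly in $\kappa$.

The symbol $\nu$ denotes any finite sum of terms $c(\theta_t,\omega_t)\chi(O_t)$, with $c$ smooth and $\chi$ as in Lemma 2. It may be a vector or a matrix, and it may change from line to line. By (6),
$$\nu=m_t+\Delta(O(1))+O(\beta),\tag{7}$$
where $m_t$ is a bounded martingale difference. Let $\zeta=(y,z)$. For $k=1,2$, the symbol $\mathcal R_k$ denotes any term of the form
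$$\mathcal R_k=\alpha\nu+O(\alpha\|\zeta_t\|^k+\alpha\beta).$$

Put $q_t=\rho_t\delta_tx_t-\gamma\rho_tx_{t+1}x_t^\top D\omega_t$. By (5), the algorithm is
$$\Delta\omega=\beta D^\top p,\qquad\Delta\theta=\alpha D^\top q-\alpha H[p]\bar\omega-\alpha H[p]D^\top(z+\eta\beta p).\tag{8}$$
We have $\rho_t\delta_tx_t=g_t-\rho_tx_t(x_t-\gamma x_{t+1})^\top y$ and $D\omega=Kz-By$. Also $\mathbb E_\mu[\gamma\rho_0x_1x_0^\top]=I-B^\top$. Therefore
$$p=g-Kz+\nu\zeta,\qquad q=g-B^\top By-(I-B^\top)Kz+\nu\zeta.\tag{9}$$
In particular $\Delta\theta=\mathcal R_1$. Since $Q\Delta\omega=0$, Taylor's formula gives
$$\Delta u=\partial Q[\Delta\theta]\,\omega_{t+1}+O(\alpha^2),\qquad\Delta z=\beta p+\partial_\theta z(\theta,\omega)\Delta\theta+O(\alpha\beta).\tag{10}$$

We will use three consequences.

- $\Delta z=\beta p+\mathcal R_1$.
- $\Delta M=\mathcal R_1$ for every smooth function $M(\theta,u)$.
- The product of $\mathcal R_1$ with a coordinate of $\zeta_t$ or $\zeta_{t+1}$ is $\mathcal R_2$, because $\Delta\zeta=O(\beta)$.

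### B.2 Tracking Error Analysis

**Lemma 3.** *We have $\mathbb E\sum_{t<\bar\tau}\alpha\|\zeta_t\|^2\le C$ and $\mathbb E\sum_{t<\bar\tau}\alpha\beta\|\zeta_t\|\le C\sqrt\beta$.*

*Proof.* The matrix $K$ is uniformly positive definite on $\mathcal C$, and $\frac12\nabla J=D^\top B^\top By$. By (8) and (9),
$$\Delta\theta=-\tfrac\alpha2\nabla J+\alpha\nu+O(\alpha\|z\|+\alpha\beta).$$
Taylor's formula, Young's inequality and $\Delta z=\beta p+\mathcal R_1$ now give constants $c_1,C_1>0$ with
$$\Delta J\le-c_1\alpha\|y\|^2+C_1\alpha\|z\|^2+\alpha\nu+C\alpha\beta,$$
$$\kappa\Delta\|z\|^2\le-c_1\alpha\|z\|^2+C\kappa\alpha\|\zeta\|^2+\alpha\nu+C\alpha\beta.$$
Add $1+C_1/c_1$ times the second inequality to the first. For small $\kappa$, the right side is at most $-\frac{c_1}2\alpha\|\zeta\|^2+\alpha\nu+C\alpha\beta$. Sum over $t<\bar\tau$ and take expectations. The first claim follows from (7), optional stopping and $\alpha\beta T\le L$. The second follows by Cauchy–Schwarz. ∎

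For a sequence $d_t$ define
$$\|d\|_*=\mathbb E\max_{k\le\bar\tau}\Big\|\sum_{t<k}d_t\Big\|.$$
We call $d$ *negligible* if $\|d\|_*\le C\epsilon$. We write $d\approx d'$ if $d-d'$ is negligible.

**Lemma 4.** *The following terms are negligible:*

*(1) $O(\alpha^2+\alpha\beta\|\zeta\|+\alpha\beta^2)$;*

*(2) $\kappa\mathcal R_2$ and $\kappa\Delta(O(1))$;*

*(3) $\alpha\beta\nu$, $\ \alpha z_iz_j\nu$, and $\alpha f(\theta)\nu$ for smooth $f$ vanishing on $\Gamma$.*

*Proof.* Part (1) follows from $\alpha\beta T\le L$ and Lemma 3. For $\mathcal F_t$-measurable $c_t$, identity (6) and Doob's inequality give
$$\|c\chi\|_*\le C\Big(\mathbb E\sum_{t<\bar\tau}c_t^2\Big)^{1/2}+C\,\mathbb E\max_{t\le\bar\tau}|c_t|+C\,\mathbb E\sum_{t<\bar\tau}|\Delta c_t|.\tag{11}$$
Hence $\|\alpha\nu\|_*\le C(\alpha\sqrt T+\alpha+\alpha\beta T)\le C$. With Lemma 3 this gives $\|\mathcal R_2\|_*\le C$. Since increments telescope, (2) follows.

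In each case of (3), the coefficients satisfy
$$|c_t|\le C\alpha(\|\zeta_t\|+\beta),\qquad|\Delta c_t|\le C(\alpha^2+\alpha\beta\|\zeta_t\|+\alpha\beta^2).$$
The first two terms of (11) are then $O(\sqrt\alpha)$ by Lemma 3, and the last is $O(\epsilon)$ by (1). ∎

The next lemma removes the effect of the undamped component.

**Lemma 5.** *For every smooth matrix-valued $M(\theta,u)$, we have $\alpha Mp\approx0$.*

*Proof.* The last term of (8) is $\mathcal R_2$, so
$$\Delta\theta=D^\top(\alpha q)-\kappa H[\beta p]\bar\omega+\mathcal R_2.$$
The vector $\bar\omega$ is a smooth function of $(\theta,u)$, and so is $Z=\partial_\theta z(\theta,\bar\omega)$. The difference $\partial_\theta z(\theta,\omega)-Z$ is linear in $z$. Hence (10) gives $\Delta z=\beta p+Z\Delta\theta+\mathcal R_2$. Together with $\Delta y=D\Delta\theta+O(\alpha^2)$, this yields
$$\Delta\zeta=\left[\begin{pmatrix}K&0\\ZD^\top&I\end{pmatrix}+\kappa M_1(\theta,u)\right]\begin{pmatrix}\alpha q\\\beta p\end{pmatrix}+\mathcal R_2$$
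for a smooth $M_1$. For small $\kappa$, the bracket has a smooth inverse. So there is a smooth $M'(\theta,u)$ with
$$\beta Mp=M'\Delta\zeta+\mathcal R_2=\Delta(M'\zeta)-(\Delta M')\zeta_{t+1}+\mathcal R_2=\Delta(M'\zeta)+\mathcal R_2.$$
Multiply by $\kappa$ and apply Lemma 4(2). ∎

**Lemma 6.** *Let $M$ be a linear functional on $n\times n$ matrices that depends smoothly on $(\theta,u)$. Then*

*(1) $\alpha\beta M(pp^\top)\approx\alpha\beta M(\Lambda)$;*

*(2) $\alpha M(gz^\top)\approx\alpha\beta M(\Lambda_1)$;*

*(3) $\alpha M(zz^\top)\approx\alpha\beta M(\Sigma)$;*

*(4) $\alpha M(pz^\top)\approx\alpha\beta M(\Lambda_1-K\Sigma)$.*

*Proof.* By (9), $pp^\top=\Lambda+\nu+O(\|\zeta\|)$. Lemma 4 gives (1).

For (2), apply (6) to the $i$-th coordinate of $g$ with $c_t=\alpha M_{ij}z_j$, and sum over $i,j$. The first two terms of (6) have $\|\cdot\|_*=O(\sqrt\alpha)$, as in Lemma 4. Moreover $\Delta c_t=\alpha\beta M_{ij}g_j+O(\alpha^2+\alpha\beta\|\zeta\|)$. Thus
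$$\alpha M(gz^\top)\approx\alpha\beta M\big(\hat g(s_{t+1})g_t^\top\big).$$
The argument of $M$ on the right is a bounded function of $O_t$ with stationary mean $\Lambda_1$. Lemma 4(3) gives (2).

By (9), $pz^\top=gz^\top-Kzz^\top+\nu\zeta z^\top$. Part (2) and Lemma 4(3) give
$$\alpha M(pz^\top)\approx\alpha M(\beta\Lambda_1-Kzz^\top).\tag{12}$$
Next,
$$\Delta(zz^\top)=\beta(pz^\top+zp^\top)+\beta^2pp^\top+\mathcal R_2,\qquad M\big(\Delta(zz^\top)\big)=\Delta\big(M(zz^\top)\big)+\mathcal R_2.$$
Multiplying by $\kappa$ and using Lemma 4(2), we obtain $\alpha M(pz^\top+zp^\top+\beta pp^\top)\approx0$.

Let $\mathcal L(Y)=KY+YK$. Inserting (1), (12) and the transpose of (12) gives
$$\alpha M\big(\mathcal L(zz^\top-\beta\Sigma)\big)\approx0.$$
This holds for every smooth $M$, and $\mathcal L$ has a smooth inverse because $K\succ0$. Replacing $M$ by $M\circ\mathcal L^{-1}$ proves (3). Part (4) follows from (3) and (12). ∎

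Define
$$W=K\Sigma-\Lambda_1-\eta\Lambda=\tfrac{1-2\eta}2\Lambda+\Omega,\qquad\tilde F=\sum_{i,j}W_{ij}\nabla^2\psi_i\nabla\psi_j.$$
Since $\nabla R=2\sum_{i,j}\Lambda_{ij}\nabla^2\psi_i\nabla\psi_j$, we have $F_\eta=Q\tilde F$.

**Lemma 7.** *For every smooth $f:\mathcal U\to\mathbb R$,*
$$\Delta f(\theta_t)\approx\nabla f^\top\Big(-\frac\alpha2\nabla J+\alpha\beta\tilde F\Big)+\alpha(D\nabla f)^\top\nu.$$
*The last term is negligible if $D\nabla f$ vanishes on $\Gamma$.*

*Proof.* By (9), $q=-B^\top By+(I-B^\top)p+\nu$. Let $M(Y)=\sum_{i,j}Y_{ij}\nabla f^\top\nabla^2\psi_i\nabla\psi_j$. Then (8) gives
$$\begin{aligned}\Delta f={}&-\frac\alpha2\nabla f^\top\nabla J+\alpha(D\nabla f)^\top\nu+\alpha\nabla f^\top\big(D^\top(I-B^\top)p-H[p]\bar\omega\big)\\&-\alpha M(pz^\top+\eta\beta pp^\top)+O(\alpha^2).\end{aligned}$$
The third term is negligible by Lemma 5. By Lemma 6, the fourth is $\approx\alpha\beta M(W)=\alpha\beta\nabla f^\top\tilde F$. The last claim is Lemma 4(3). ∎

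### B.3 Proof of Theorem 1

Let $\Xi$ denote non-negative random variables with $\mathbb E\,\Xi\le C\epsilon$. They may change from line to line.

**Bound on the MSPBE.** Apply Lemma 7 to $f=J$, whose gradient is $O(\|y\|)$. We get $\Delta J=-\frac\alpha2\|\nabla J\|^2+d_t$ with $d$ negligible. On $\mathcal C$ we have $\frac12\|\nabla J\|^2\ge c_0J$, so
$$J(\theta_{t+1})\le(1-c_0\alpha)J(\theta_t)+d_t.$$
By summation by parts, $|\sum_{k<t}(1-c_0\alpha)^{t-1-k}d_k|\le2\max_{j\le t}|\sum_{k<j}d_k|$. Therefore, for all $t\le\bar\tau$,
$$J(\theta_t)\le e^{-c_0\alpha t}J(\theta_0)+\Xi,\qquad c_0\alpha\sum_{k<\bar\tau}J(\theta_k)\le J(\theta_0)+\Xi.\tag{13}$$

**Motion along $\Gamma$.** Apply Lemma 7 to the coordinates of $\Phi$. By Lemma 1, the term with $\nabla J$ vanishes and the last term is negligible. The function $\partial\Phi\,\tilde F-F_\eta\circ\Phi$ vanishes on $\Gamma$, so it is $O(\|y\|)$. Hence
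$$\Delta\Phi(\theta_t)\approx\alpha\beta F_\eta(\Phi(\theta_t)).$$
The sequence $\vartheta(\alpha\beta t)$ satisfies the same recursion with an error $O(\alpha^2\beta^2)$ per step, and $F_\eta$ is Lipschitz on the compact set $\Phi(\mathcal C)$. The discrete Gronwall inequality gives
$$\max_{t\le\bar\tau}\|\Phi(\theta_t)-\vartheta(\alpha\beta t)\|\le\Xi.\tag{14}$$

Since $\theta-\Phi(\theta)$ vanishes on $\Gamma$, we also have $\|\theta-\Phi(\theta)\|^2\le C_0J(\theta)$ on $\mathcal C$. On $\mathcal E$ we have $\bar\tau=T$, and $\omega_t$ is bounded by (4). So (13) and (14) give all the claims once we show $\mathbb P(\tau\le T)\le C\epsilon$. We treat the three ways of exiting in turn.

**Exit through $\theta$.** Choose $L_1$ with $C_0e^{-c_0L_1}J(\theta_0)\le r_\theta^2/16$. For $L_1/\alpha\le t\le\bar\tau$, (13) and (14) give
$$\operatorname{dist}(\theta_t,\mathcal C_0)\le(r_\theta^2/16+\Xi)^{1/2}+\Xi.$$

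For $t\le\min(\bar\tau,L_1/\alpha)$, apply Lemma 7 to the coordinates of $\theta$. On this shorter horizon, $\alpha\beta\tilde F$ sums to $O(\beta)$. By (7) and Doob's inequality, the partial sums of $\alpha\nu$ have expected maximum $O(\sqrt\alpha+\beta)$. Gronwall's inequality then gives $\|\theta_t-\bar\theta(\alpha t)\|\le\Xi$ for these $t$.

By Markov's inequality, $\mathbb P(\operatorname{dist}(\theta_{\bar\tau},\mathcal C_0)>r_\theta)\le C\epsilon$.

**Exit through $u$.** Differentiating $Q^2=Q$ gives $Q\,\partial Q\,Q=0$, so $u^\top\partial Q[\cdot]u=0$. By (4) and (10),
$$\Delta\|u\|^2=2u^\top\partial Q[\Delta\theta]D^\top(z-K^{-1}By+\beta p)+O(\alpha^2).$$
The vectors $p$ and $q$ depend on $\omega$ only through $z$. Hence (8) and (9) give
$$\big\|\Delta\theta-\alpha(D^\top g-H[g]\bar\omega)\big\|\le C_0\alpha(1+\|u\|)(\|\zeta\|+\beta).$$
Define a linear functional by its values on rank-one matrices:
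$$M(v_1v_2^\top)=\frac{2u^\top\partial Q\big[D^\top v_1-H[v_1]\bar\omega\big]D^\top v_2}{1+\|u\|^2}.$$
Its norm is at most $C_0$. Using $\log(1+s)\le s$, we obtain
$$\Delta\log(1+\|u\|^2)\le\alpha M(gz^\top)-\alpha M\big(g(K^{-1}By)^\top\big)+C_0\alpha(\|\zeta\|^2+\beta)+C\alpha^2.$$

Sum this over $t<\bar\tau$. The first term contributes at most $C_0+\Xi$ by Lemma 6(2). The second and the last are negligible by Lemma 4. Also $\alpha\sum\|z\|^2\le C_0+\Xi$ by Lemma 6(3), and $\alpha\sum\|y\|^2\le C_0+\Xi$ by (13). Therefore
$$\log(1+\|u_{\bar\tau}\|^2)\le\log(1+\|u_0\|^2)+C_0+\Xi.$$
This $C_0$ does not depend on $r_u$, so we may fix $r_u$ by $\log(1+r_u^2)=\log(1+\|u_0\|^2)+C_0+1$. Then $\mathbb P(\|u_{\bar\tau}\|>r_u)\le\mathbb P(\Xi\ge1)\le C\epsilon$.

**Exit through $z$.** By (9) and (10),
$$\Delta\|z\|^2=-2\beta z^\top Kz+\beta\nu+O(\alpha+\beta^2).$$
By (7), for small $\epsilon$ and whenever $\|z_t\|\ge1$,
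$$\Delta\|z\|^2\le\beta(m_t-c_0)+\beta\Delta(O(1)),$$
where the martingale differences satisfy $|m_t|\le C_2$.

Suppose that $\|z_{\bar\tau}\|>\|z_0\|+3$. Let $j-1$ be the last time before $\bar\tau$ with $\|z_{j-1}\|\le\|z_0\|+1$. Then $\|z_j\|\le\|z_0\|+2$, and $\|z_t\|\ge1$ for $j\le t<\bar\tau$. For small $\beta$ this forces $\sum_{j\le t<\bar\tau}(m_t-c_0)\ge1/\beta$.

Let $c_2=2c_0/C_2^2$. For each fixed $j$, Hoeffding's lemma shows that
$$\exp\Big(c_2\sum_{j\le t<\min(k,\bar\tau)}(m_t-c_0)\Big),\qquad k\ge j,$$
is a supermartingale. The maximal inequality and a union bound over $j$ bound the exit probability by $Te^{-c_2/\beta}$. If $\alpha\ge e^{-c_2/(2\beta)}$, this is at most $L\beta^{-1}e^{-c_2/(2\beta)}\le C\beta$. This proves Theorem 1. ∎

### B.4 Choice of Step-sizes

The constants are chosen in the following order. The problem, $\theta_0$, $\omega_0$ and $L$ determine $\mathcal C$ and the constants $C_0,c_0$. These determine $r_u$, which determines all remaining constants. Finally, $c$ in Theorem 1 is taken below $c_0$, below $c_2/2$, and below the finitely many thresholds on $\epsilon$ used above.

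## C Analysis of the Limiting Flow

### C.1 Proof of Proposition 1

In case (1), $V^\pi=x^\top w^*$ by Assumption 1, and the Bellman equation gives $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Hence $\Lambda_1=0$ and $\Lambda=\sigma^2I$. It follows that $\Sigma=\frac{\sigma^2}2K^{-1}$ and $\Omega=0$, and that $R=\sigma^2\operatorname{tr}K=\sigma^2\operatorname{tr}A_\theta$.

In case (2), the sum pairs the antisymmetric matrix $\Omega$ with an expression that is symmetric in $i,j$, so it is zero. ∎

### C.2 Proof of Theorem 2

We use the standard identities of a rescaling symmetry (see Kunin et al., 2021). Invariance gives $\nabla\psi_i^\top S\theta=0$ for all $\theta$. Hence $QS\theta=S\theta$ and $\nabla^2\psi_iS\theta=-S\nabla\psi_i$.

(1) The symmetric part of $W$ is $\frac{1-2\eta}2\Lambda$, so
$$\frac d{d\ell}\vartheta^\top S\vartheta=-2\sum_{i,j}W_{ij}\nabla\psi_i^\top S\nabla\psi_j=-(1-2\eta)\,\mathbb E_\mu\big[\xi_0^2\,\phi_\vartheta(s_0)^\top S\phi_\vartheta(s_0)\big].$$
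For $S\succeq0$ this is negative on $\Gamma_S$. On a compact subset of $\Gamma_S$ it is bounded away from zero, while $\vartheta^\top S\vartheta$ is bounded. So the solution cannot remain there.

(2) Now (3) is a gradient ascent flow of an analytic function on the analytic manifold $\Gamma$. We use two classical facts.

- A trajectory of an analytic gradient flow that stays in a compact set converges to a critical point (Łojasiewicz, 1984).
- For a smooth vector field, the initial points that converge to an equilibrium whose linearization has an eigenvalue with positive real part form a null set. This is the center-stable manifold theorem (Shub, 1987, Theorem III.7), applied on a countable cover of such equilibria.

Let $\theta\in\Gamma_S$ be a critical point of $R|_\Gamma$. We have $D(e^{\ell S}\theta)=D(\theta)e^{-\ell S}$, so the curve $e^{\ell S}\theta$ lies in $\Gamma$. Along it,
$$\frac{d^2}{d\ell^2}\Big|_{\ell=0}R(e^{\ell S}\theta)=4\operatorname{tr}(\Lambda DS^2D^\top)=4\,\mathbb E_\mu\big[\xi_0^2\|S\phi_\theta(s_0)\|^2\big]>0.$$
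Thus the Hessian of $R|_\Gamma$ has a positive eigenvalue at $\theta$. By the two facts, the starting points whose trajectories stay in a compact subset of $\Gamma_S$ form a null set in $\Gamma$. Its preimage under the submersion $\Phi$ is a null set in $\mathcal U$. ∎

### C.3 Proof of Theorem 3

The potential $G_\ell$ below is a time-dependent form of the one in Woodworth et al. (2020). For label-noise SGD, a weighted $\ell_1$ limit was obtained by Li et al. (2022a).

Use the coordinates $\mathsf a_j=2\theta_j^+\theta_j^-$ and $\mathsf b_j=\log(\theta_j^+/\theta_j^-)$, with values $\mathsf a^0,\mathsf b^0$ at $\theta_0$. Then $w_j=\mathsf a_j\sinh\mathsf b_j$. A velocity $D^\top p$ has components $\pm2\theta_j^\pm(X^\top p)_j$. It leaves $\mathsf a$ fixed and moves $\mathsf b$ within $\mathsf b+\operatorname{range}X^\top$.

**The gradient flow of $J$.** Its velocity has this form, so $\mathsf a=\mathsf a^0$ along it and
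$$K=4X\operatorname{diag}\big((\theta_j^+)^2+(\theta_j^-)^2\big)X^\top\succeq4(\min_j\mathsf a_j^0)XX^\top.$$
Hence $\|\nabla J\|^2\ge cJ$ along the flow. So $J$ decays exponentially, and $-\frac d{d\ell}\sqrt J\ge\frac{\sqrt c}2\|\dot\theta\|$ while $J>0$. The trajectory therefore has finite length. Since $\mathsf a$ is fixed, it stays in a compact subset of $\Theta$ and converges to a point of $\Gamma$. Thus $\mathcal U=\Theta$.

**The flow (3).** Each $\psi_i$ is a quadratic form with a diagonal matrix, so the parameterization is commuting. Moreover $R=4\sum_jv_j((\theta_j^+)^2+(\theta_j^-)^2)$. By Proposition 1, $F_\eta$ is the sum of a velocity $D^\top p$ and the field with components $2(1-2\eta)v_j\theta_j^\pm$. Therefore
$$\mathsf a_j(\ell)=\mathsf a_j^0e^{4(1-2\eta)v_j\ell},\qquad\mathsf b(\ell)\in\mathsf b^0+\operatorname{range}X^\top,\qquad Xw(\ell)=w^*.\tag{15}$$
The last two relations are the optimality conditions for $w(\ell)$ to minimize
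$$G_\ell(w)=\sum_j\Big(\int_0^{w_j}\operatorname{arcsinh}\frac{s}{\mathsf a_j(\ell)}\,ds-\mathsf b_j^0w_j\Big)$$
over $\{Xw=w^*\}$. This function is strictly convex, and it is superlinear uniformly for bounded $\ell$. So on bounded intervals $w(\ell)$ is bounded and $\vartheta$ stays in a compact subset of $\Gamma$. The solution therefore exists for all $\ell\ge0$.

**The three cases.** Since $|\sinh s|\ge|s|$, (15) gives
$$\|w(\ell)\|\ge\big(\min_j\mathsf a_j(\ell)\big)\operatorname{dist}(\mathsf b^0,\operatorname{range}X^\top).$$
The distance is positive for almost every $\theta_0$ because $n<d$. This proves (1). Part (2) holds because $F_{1/2}=0$.

For $\eta>\frac12$, use $\operatorname{arcsinh}(s/\mathsf a)=\log(1/\mathsf a)+\log(s+\sqrt{s^2+\mathsf a^2})$ for $s\ge0$, and the oddness of $\operatorname{arcsinh}$. They give
$$G_\ell(w)/\ell\to4(2\eta-1)\sum_jv_j|w_j|\qquad(\ell\to\infty).$$
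Pointwise convergence of finite convex functions is locally uniform. Let $\mathcal M$ be the compact set of minimizers of the limit on $\{Xw=w^*\}$. Fix $w'\in\mathcal M$ and $\delta>0$. For large $\ell$, $G_\ell$ exceeds $G_\ell(w')$ at every feasible point at distance exactly $\delta$ from $\mathcal M$. By convexity, its minimizer $w(\ell)$ is then within $\delta$ of $\mathcal M$. This proves (3). ∎
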